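# NORMS AS LOOKUP TABLES: OPTIMAL-WIDTH DYADIC SCANS WITH OR WITHOUT A MASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dyadic Scan Transformer (DST) computes every prefix product over a finite monoid by applying one shared block $\lceil\log_2 n\rceil$ times. For a monoid of order $m$, the known construction uses residual dimension $\Theta(m)$, on the order of $m^2$ hidden units, a hard attention mask, and exact arithmetic. We show that $O(m^2/d)$ hidden units suffice at residual dimension $16\le d\le m$, with the same block structure and iteration count. Dimension and hidden width can therefore both be $O(m)$. For almost all monoids and $d\le m/2000$, we prove a matching lower bound that allows arbitrary real weights. The construction corrects its own numerical errors, so $O(\log m)$-bit arithmetic gives correct outputs at every length without codebook projection. It also works without the mask, using full causal softmax attention and a dyadic bias table whose logits are $0$ and $\ln 2$. That version tolerates errors of order $1/i$ at position $i$, and this order is optimal.

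## 1 INTRODUCTION

Tracking the arrangement of five objects under a stream of shuffles takes 120 states and a multiplication table with 14,400 entries. A looped transformer can solve this task at every length if its shared block stores the table. The main theorem of Anonymous (2027), which we call the DST paper, establishes this for every finite monoid and a sufficiently wide block. Its proof spends about one hidden unit per table entry. The automaton construction of Liu et al. (2023) also has quadratic width when applied to a general monoid. We determine how wide the block has to be, and show that its mask and its exact arithmetic can each be dropped.

**The intuition: let the normalization read the table.** Cut each row of the table into segments of length $r$. To multiply two elements, the multilayer perceptron (MLP) outputs the relevant segment as a vector $R$, plus a basis vector $e_\ell$ that points to the required entry. This takes $O(m^2/r+m)$ hidden units. The LayerNorm that follows computes

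$$\|R+e_\ell\|^2=\|R\|^2+1+2R_\ell .$$

If all segments have the same norm, the normalizing factor identifies the entry $R_\ell$. One further coordinate carries that factor to the next iteration.

**Contributions and scope.** Theorem 1 gives the construction, with explicit sizes and error tolerances, for masked and unmasked attention. Theorem 2 gives the matching lower bound. Corollary 2 covers finite precision and, under the mask, GELU activations and a positive LayerNorm constant. All results concern which weights exist, and we make no claim about training.

## 2 THE SCAN BLOCK AND ITS TWO ROUTING MODES

Appendix A lists the main symbols.

**The task.** Let $(M,\circ,1_M)$ be a monoid of order $m\ge2$, identified as a set with $\{1,\dots,m\}$. On input $x_1,\dots,x_n\in M$, position $i$ must output $x_1\circ\cdots\circ x_i$. Position 0 holds a sentinel.

**The block.** We use the architecture of the DST paper (Appendix D.1 there), with the ReLU activation of its Theorem 1. The state $h_i^0\in\mathbb R^d$ is an embedding of $x_i$. Iteration $t=0,1,\dots$ computes

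$$u_i^t=h_i^t+A_i^t,\qquad z_i^t=u_i^t+F(N_2(u_i^t)),\qquad h_i^{t+1}=N_{\rm loop}(z_i^t). \tag{1}$$

Each attention head averages linear images of the vectors $N_1(h_j^t)$. The vector $A_i^t$ is a linear image of the concatenated head outputs. The MLP $F(y)=W_2\,\mathrm{ReLU}(W_1y+b_1)+b_2$ has $w$ hidden units. Each normalization has the form

$$N(x)=\gamma\odot\frac{x-\bar x\mathbf 1}{\sqrt{\operatorname{Var}(x)+\epsilon}}+\beta,$$

where $\epsilon\ge0$, and its denominator must be nonzero on every run. After $T$ iterations, position $i$ outputs the argmax of an affine function of $N_f(h_i^T)$, with a fixed rule for ties.

**Routing.** The softmax weights do not depend on the input. If $i>2^t$, the *partner* of $i$ is $i-2^t$. Otherwise $i$ has no partner. We consider two modes.

- **Masked.** Position $i$ reads itself, the sentinel, and its partner if it has one. Each head has one logit for each of these roles. This is the mode covered by the DST paper's theorems.
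- **Unmasked.** Position $i$ reads all of $0,\dots,i$. Each head has a self logit and a sentinel logit. A key $1\le j<i$ takes its logit from a finite table indexed by $(v_2(i-j)-t,\ \lfloor\log_2(i-j)\rfloor-t)$. Here $v_2$ is the 2-adic valuation, and both coordinates are clipped to $[-W,W]$ for an integer $W\ge1$.

The table uses the shifted features of the DST paper, and only the partner falls in its cell $(0,0)$. In both modes the sentinel reads only itself. It either follows Eq. (1), in which case it is *live*, or is *fixed* at its initial value.

**Perturbations.** Put $\lambda_i=1/4$ in masked mode and $\lambda_i=1/(i+2)$ in unmasked mode. In a run with *perturbation level* $\theta$, an adversary may add a vector of Euclidean norm at most $\theta\lambda_i$ to every $h_i^t$ and every $u_i^t$.

## 3 HOW WIDE THE BLOCK MUST BE

All proofs are in Appendix B. Set $\delta=1/(8m^2)$ and give each $a\in M$ the scalar address $s_a=\tfrac12+a\delta$, which lies in $(\tfrac12,1)$. For a segment length $r$, write each $b\in M$ as $b=(q(b)-1)r+\ell(b)$ with $1\le\ell(b)\le r$.

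**Lemma 1 (Norm lookup).** *Let $\alpha,\psi,e_1,\dots,e_r$ be orthonormal. There are vectors $R_{a,q}\in\operatorname{span}(\psi,e_1,\dots,e_r)$ of norm $\sqrt2$, for $a\in M$ and $1\le q\le\lceil m/r\rceil$, such that*

$$\|\alpha+R_{a,q(b)}+e_{\ell(b)}\|=1/s_{b\circ a}\qquad\text{for all }a,b\in M.$$

After this vector is scaled to unit length, its $\alpha$-coordinate is the address of $b\circ a$.

**Theorem 1 (Narrow, error-correcting scan).** *Let $M$ have order $m\ge2$, let $d\ge16$ be a multiple of 4, and set*

$$w=2m\left\lceil\frac{m}{d-12}\right\rceil+4m+2d+1. \tag{2}$$

*In each routing mode there is a four-head DST of dimension $d$ with $w$ hidden units, independent of $n$, that outputs all prefix products for every $n$ and every $T\ge\lceil\log_2n\rceil$. It remains correct at perturbation level $1/(8000m^3)$, with a live or fixed sentinel. Its attention logits lie in $\{0,\ln2\}$, its normalizations have $\epsilon=0$, and its parameters are bounded by a polynomial in $m$.*

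For $d\le m$, Eq. (2) gives $w=O(m^2/d)$. For $d\ge m+12$, it gives $w=6m+2d+1$.

**Theorem 2 (Width lower bound).** *For all sufficiently large $m$, all but a fraction $m^{-m^2/10}$ of the monoid structures on $\{1,\dots,m\}$ have the following property. Suppose that a DST outputs $x_1\circ\cdots\circ x_n$ at position $n$ after $\lceil\log_2n\rceil$ iterations, on all inputs of a single length $n$. Here $n\ge2$ is arbitrary in masked mode, and $n=2$ in unmasked mode. Then*

$$d\,(w+m)>m^2/1000 .$$

*The model may have any number of heads, arbitrary real parameters, and exact arithmetic.*

**Corollary 1 (Optimal size).** *For the monoids of Theorem 2 and either routing mode, consider the DSTs that scan every length $n$ in $\lceil\log_2n\rceil$ iterations.*

1. *For each multiple $d$ of 4 with $16\le d\le m/2000$, the least hidden width is $\Theta(m^2/d)$.*
2. *The least value of $\max(d,w)$ is $\Theta(m)$.*
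3. *The least number of parameters, counting all matrix entries, is $\Theta(m^2)$.*

**Corollary 2 (Finite precision without projection).** *The models of Theorem 1 remain correct when all weights and scalar operations are rounded to fixed-point numbers with $O(\log(md))$ bits in masked mode, or $O(\log(mdn))$ bits in unmasked mode. In masked mode, the same $d$ and $w$ also suffice for correctness at all lengths with GELU activations and any prescribed $\epsilon>0$.*

Table 1 compares these results with the earlier construction. As a concrete case, the DST paper trains its $S_5$ model with $d=384$, $w=1536$, four heads, and GELU. Its existence proof interpolates 14,520 patterns for that task and does not fit in this width. By Eq. (2) and Corollary 2, that architecture can scan every monoid of order at most 127.

**Table 1: Guarantees for a general monoid of order $m$.** All rows use one shared block and $\lceil\log_2n\rceil$ iterations.

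| Construction | Dimension | Hidden units | Parameters | Arithmetic |
|---|---|---|---|---|
| DST paper, Theorem 1 (masked) | $O(m)$ | $O(m^2)$ | $O(m^3)$ | exact |
| This paper, masked | $O(m)$ | $O(m)$ | $O(m^2)$ | $O(\log m)$ bits |
| This paper, unmasked | $O(m)$ | $O(m)$ | $O(m^2)$ | $O(\log(mn))$ bits |

**Why can the mask be removed?** A head with bounded logits cannot concentrate on one key among many (DST paper, Proposition 3). Our heads are all nearly uniform. Two heads that double the weights of different keys have the same denominator, so their difference cancels every other key exactly. The remaining signal has size about $1/i$, and the loop normalization restores its scale. The resulting sensitivity to error is unavoidable.

**Proposition 1 (Unmasked tolerance).** *For every unmasked DST over a monoid of order at least two, there is a constant $C$ with the following property. For each $n\ge2$ and each iteration count, some input receives a wrong last label under perturbations of the vectors $u_n^t$ alone, each of norm at most $C/n$.*

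## 4 RELATED WORK

**Logarithmic-depth state tracking.** The doubling recurrence is that of Kogge & Stone (1973). We take the block, the sentinel, and the window induction from the DST paper. Chi et al. (2023) earlier combined a dilated mask with weight sharing, and represented transitions of a $Q$-state automaton in dimension $Q^2$.

Liu et al. (2023) use dimension $O(Q)$ and MLP width $O(Q^2)$, with weights that depend on the length. For a monoid acting on itself, $Q=m$. Merrill & Sabharwal (2025) obtain fixed weights without a supplied loop index. They use an eight-layer loop, averaging-hard attention, and an MLP width bound exponential in $Q^2\log^2Q$. The constructions of Saunshi et al. (2025) and Brösamle & Eckstein (2026) have dimension growing with the length bound. We know of no earlier matching bounds on the width of a shared scan block.

**Table storage.** Cutting a table into segments goes back to Lupanov (1958). Yun et al. (2019) memorize $N$ points with two hidden layers whose widths have product $O(N)$. The DST block has one hidden layer, and Lemma 1 lets its normalization take the role of the second. Ni et al. (2024) showed that LayerNorm alone provides enough nonlinearity for classification. The endpoint $d=O(1)$, $w=O(m^2)$ of our tradeoff is essentially ordinary scalar interpolation.

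**Diffuse attention.** Veličković et al. (2024) analyze the dispersion of softmax with length. We borrow from Chiang & Cholak (2022) the idea of canceling the residual stream with ReLU pairs and then amplifying a small signal by LayerNorm with $\epsilon=0$. Subtraction of attention heads appears in their parity construction and in Ye et al. (2025).

**Counting arguments.** Theorem 2 applies the sign-pattern method (Warren, 1968; Goldberg & Jerrum, 1995) one layer at a time, as in Bartlett et al. (1998). Its large family of monoids comes from the nilpotent semigroups counted by Kleitman et al. (1976).

## 5 LIMITATIONS AND CONCLUSION

The lower bound holds for almost all monoids but names no explicit one. Structured monoids, such as cyclic groups or monoids acting faithfully on few states, can admit much smaller blocks. For $d>m/2000$ we do not determine the least hidden width separately from $d$.

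The unmasked model still receives the loop index through its table, and our length-independent guarantee for it uses $\epsilon=0$. The error constants are conservative and do not cover 16-bit inference. The invariant set below belongs to the constructed weights, so it does not certify the trained models of the DST paper.

For almost every monoid, the smallest dyadic scan block has width linear in the order of the monoid. Requiring error correction or removing the mask changes this optimum by at most a constant factor.

## REPRODUCIBILITY STATEMENT

Appendix B specifies all weights. Its only non-elementary external ingredient is the sign-pattern bound stated in §B.3. We ran no experiments, and the proofs have not been machine-checked.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $m,\ d,\ w$ | Monoid order, residual dimension, number of hidden units |
| $r=d-12$ | Length of a table segment |
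| $\delta=1/(8m^2)$ | Spacing of the addresses $s_a=\frac12+a\delta$ |
| $\eta=1/(4000m^3)$ | Radius of the invariant set; the perturbation level is $\eta/2$ |
| $\chi$ | 0 in masked mode and 1 in unmasked mode |
| $Z$ | Number of keys read by the current position |
| $\rho=1/(Z+1)$ | Scale of the attention signal |

At a token position, $Z\in\{2,3\}$ in masked mode and $Z=i+1$ in unmasked mode. In both modes,

$$\lambda_i\le\rho\le2\lambda_i,\qquad\rho\le\tfrac13. \tag{3}$$

## B PROOFS

### B.1 NORM LOOKUP (LEMMA 1)

Define

$$R'_{a,q}=\sum_{b:\,q(b)=q}\tfrac12\big(s_{b\circ a}^{-2}-4\big)\,e_{\ell(b)} .$$

The function $s\mapsto s^{-2}$ is 16-Lipschitz on $[\frac12,1]$, so each coefficient has absolute value at most $8m\delta=1/m$. There are at most $m$ coefficients, and hence $\|R'_{a,q}\|\le1$. Put

$$R_{a,q}=R'_{a,q}+\sqrt{2-\|R'_{a,q}\|^2}\;\psi .$$

Then $\|R_{a,q}\|^2=2$, and

$$\|\alpha+R_{a,q(b)}+e_{\ell(b)}\|^2=1+2+1+\big(s_{b\circ a}^{-2}-4\big)=s_{b\circ a}^{-2}.\qquad\square$$

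### B.2 NARROW SCAN (THEOREM 1)

We specify the weights, show that one iteration preserves a neighborhood of the intended states, and then induct on $t$.

**Coordinates and normalization.** Let $V=\mathbf 1^\perp\subset\mathbb R^d$. Since $\dim V=r+11$, we can choose an orthogonal decomposition

$$V=U\oplus B\oplus\mathbb R\varphi .$$

Here $U$ has orthonormal basis $\alpha_0,\alpha_1,\psi,e_1,\dots,e_r$, the buffer $B$ has seven orthonormal coordinates, and $\|\varphi\|=1$. Write $P_U$ and $P_B$ for the orthogonal projections.

Give every normalization gain $d^{-1/2}$, zero bias, and $\epsilon=0$. On $V$ it acts as $\nu(x)=x/\|x\|$. The triangle inequality gives, for nonzero $x,x'$,

$$\|\nu(x)-\nu(x')\|\le2\|x-x'\|/\|x'\|. \tag{4}$$

Every sublayer will write into $V$. All normalizations ignore components along $\mathbf 1$, so we may also assume that perturbations lie in $V$.

**States.** A token stores an element $a\in M$ and a flag $f\in\{0,1\}$. In unmasked mode, the flag will record that the token's window has reached position 1. Let

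$$C_{a,f}=\{x\in U:\ \|x\|=1,\ \langle x,\alpha_f\rangle=s_a,\ \langle x,\alpha_{1-f}\rangle=0\}.$$

A vector $h\in V$ *represents* $(a,f)$ at position $i$ if

$$\operatorname{dist}(h,C_{a,f})\le\eta,\qquad\big|\|h\|-1\big|\le\eta\lambda_i,\qquad\|P_Bh\|\le\eta\lambda_i. \tag{5}$$

Embed $a$ as $s_a\alpha_0+\sqrt{1-s_a^2}\,\psi\in C_{a,0}$, and embed the sentinel as $\varphi$.

**Attention.** All four heads use the value $v_j=v(\nu(h_j))$, padded with zeros to width $d/4$, where

$$v(x)=\big(-\langle x,\varphi\rangle,\ \langle x,\alpha_0+\alpha_1\rangle,\ \langle x,\alpha_1\rangle\big).$$

Three heads put logit $\ln2$ on self, partner, and sentinel, respectively. All remaining logits are zero, including those of the fourth head. Call the outputs $o_{\rm self},o_{\rm par},o_{\rm sen},o_{\rm unif}$.

Fix a position $i\ge1$ with key set $J$, and let $S=\sum_{j\in J}v_j$. A head that doubles the weight of key $j$ returns $\rho(S+v_j)$. A head that doubles no weight returns $S/Z$. Put $D_j=v_j-v_0$ and $\bar D=Z^{-1}\sum_{j\in J\setminus\{0\}}D_j$. Then

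$$o_{\rm self}-o_{\rm sen}=\rho D_i,\qquad o_{\rm unif}-o_{\rm sen}=\rho\bar D,\qquad o_{\rm par}-o_{\rm sen}=\begin{cases}\rho D_{i-2^t},&i>2^t,\\ \rho\bar D,&i\le2^t.\end{cases} \tag{6}$$

The output map writes seven numbers into $B$: the three coordinates of $o_{\rm self}-o_{\rm sen}$, the three of $o_{\rm par}-o_{\rm sen}$, and the first of $o_{\rm unif}-o_{\rm sen}$. It writes nothing else.

**Homogeneous lookups.** For a list of vectors $G=(G_1,\dots,G_K)$, set $G_0=0$ and define

$$L_G(\xi,x)=2\sum_{k=1}^K(G_k-G_{k-1})\Big[\mathrm{ReLU}\big(\xi-(k-\tfrac34)x\big)-\mathrm{ReLU}\big(\xi-(k-\tfrac14)x\big)\Big].$$

This uses two hidden units for each $k$ with $G_k\ne G_{k-1}$. For $x>0$, the $k$th bracket is $0$ when $\xi/x\le k-\frac34$, and it is $x/2$ when $\xi/x\ge k-\frac14$. Therefore

$$L_G(\xi,x)=\begin{cases}0,&\xi/x\le\frac14,\\ xG_k,&|\xi/x-k|\le\frac14,\ \ 1\le k\le K,\\ xG_K,&\xi/x\ge K-\frac14.\end{cases} \tag{7}$$

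**The MLP.** For a buffer vector $(X,Y)=(X_1,X_2,X_3,Y_1,Y_2,Y_3,Y_4)$, define the linear forms

$$\begin{aligned}
\Gamma&=\chi X_3+X_1-Y_1, & \zeta&=(Y_2-Y_1/2)/\delta,\\
\xi_1&=(X_2-X_1/2)/\delta, & \xi_2&=m(\xi_1-X_1)+\zeta-2m^2\Gamma,\\
\xi_3&=\zeta-2m\Gamma, & \xi_4&=12(\Gamma+Y_3+X_1-Y_4)-3X_1 .
\end{aligned}$$

The form $\Gamma$ will detect a missing partner. The absolute values of the coefficients of each $\xi_k$ sum to at most $31m^3$. Indeed, the four sums are at most $12m^2$, $12m^3+18m^2+m$, $12m^2+6m$, and $75$.

Put $\kappa_a=\sqrt{s_a^{-2}-1}\,\psi$. Using the vectors of Lemma 1, define four lists of lengths $m$, $m^2$, $m$, and $1$:

$$G^1_a=\alpha_0+\kappa_a,\qquad G^2_{m(a-1)+b}=R_{a,q(b)}-\kappa_a,\qquad G^3_b=e_{\ell(b)},\qquad G^4_1=\alpha_1-\alpha_0 .$$

The map $L(X,Y)=\sum_{k=1}^4L_{G^k}(\xi_k,X_1)$ sends $B$ to $U$ and is positively homogeneous. For $y\in V$, define

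$$F(y)=-y+\Lambda\,L(P_By)+\Lambda_0\,\mathrm{ReLU}\big(\langle y,\varphi\rangle-\tfrac12\big)\,\varphi, \tag{8}$$

where

$$\Lambda=576/\eta,\qquad H=1+\Lambda\max_{x\in B,\ \|x\|\le1}\|L(x)\|,\qquad\Lambda_0=16H/\eta .$$

The term $-y$ takes $2(d-1)$ units, since $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$ in each coordinate of $V$. The list $G^2$ changes value at most $m\lceil m/r\rceil$ times. The number of units is thus at most

$$2(d-1)+2\big(m+m\lceil m/r\rceil+m+1\big)+1,$$

which equals the width in Eq. (2). The lists have $O(m^2)$ entries of bounded norm, so $H$, $\Lambda_0$, and all weights are polynomially bounded in $m$.

**Lemma 2 (One iteration).** *Suppose that before iteration $t$, the sentinel is within $\eta$ of $\varphi$ and each token $j$ represents some $(a_j,f_j)$. After an iteration at perturbation level $\eta/2$, the following hold.*

*(a) If $p=i-2^t\ge1$ and $\chi f_i=0$, then token $i$ represents $(a_p\circ a_i,f^+)$. Here $f^+=1$ if $Z\le3$, and $f^+=f_p$ otherwise.*

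*(b) If $1\le i\le2^t$, and either $Z=2$ or $\chi f_i=1$, then token $i$ represents $(a_i,1)$.*

*(c) The sentinel is within $\eta$ of $\varphi$.*

*Proof.* We treat (a) and (b) together in three steps. Write $a=a_i$, and in case (a) write $b=a_p$.

*The read.* By Eqs. (4) and (5), $\nu(h_j)$ is within $2\eta$ of $C_{a_j,f_j}$, and $\nu(h_0)$ is within $2\eta$ of $\varphi$. Each coordinate of $v$ is a linear functional of norm at most $\sqrt2$. Hence each coordinate of $D_j$ is within $6\eta$ of the corresponding coordinate of

$$D_j^\circ=(1,\ s_{a_j},\ f_js_{a_j}).$$

Write $u=\tilde h+A_i$, where $\tilde h$ is $h_i$ plus the perturbation of $u_i$. The vector $\tilde h$ satisfies Eq. (5) with $2\eta$ in place of $\eta$.

Define $(X,Y)$ by $P_Bu=\rho\,(X,Y)$. Define the ideal read $(X^\circ,Y^\circ)$ as the value of $A_i/\rho$ when each $D_j$ in Eq. (6) is replaced by $D_j^\circ$. By Eq. (3), these two vectors differ by at most $8\eta$ in every coordinate. The ideal coordinates lie in $[0,1]$, with $X_1^\circ=1$ and $Y_4^\circ=1-1/Z$.

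Since $\sqrt7(1+8\eta)+2\eta<3$, we obtain

$$\|P_Bu\|\le3\rho,\qquad\big|\|u\|-1\big|\le3\rho,\qquad\tfrac12\le\|u\|\le2. \tag{9}$$

The lower bound on $\|u\|$ uses $\|u\|\ge\|P_U\tilde h\|\ge1-2\eta$. Let a superscript $\circ$ denote evaluation at the ideal read. The coefficient bound gives

$$\left|\frac{\xi_k}{X_1}-\xi_k^\circ\right|\le\frac{|\xi_k-\xi_k^\circ|+|\xi_k^\circ|\,|1-X_1|}{X_1}\le\frac{16\eta\cdot31m^3}{1-8\eta}<\frac14. \tag{10}$$

*The lookup.* In case (a), $\Gamma^\circ=0$ and $\zeta^\circ=b$. Thus

$$\xi_1^\circ=a,\qquad\xi_2^\circ=m(a-1)+b,\qquad\xi_3^\circ=b,\qquad\xi_4^\circ=12(f_ps_b+1/Z)-3 .$$

The last value is at most 0 if $f_p=0$ and $Z\ge4$, and at least 1 otherwise. By Eqs. (7) and (10), $L(X,Y)=X_1g$, where

$$g=\alpha_{f^+}+R_{a,q(b)}+e_{\ell(b)} .$$

Lemma 1 gives $\|g\|=1/s_{b\circ a}$, so $\nu(g)\in C_{b\circ a,f^+}$.

In case (b), $\Gamma^\circ=\chi f_is_a+1/Z\ge\frac12$ and $\zeta^\circ=Z^{-1}\sum_{j\in J\setminus\{0\}}a_j\le m$. Thus

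$$\xi_1^\circ=a,\qquad\xi_2^\circ\le0,\qquad\xi_3^\circ\le0,\qquad\xi_4^\circ\ge3 .$$

Now $L(X,Y)=X_1g$ with $g=\alpha_1+\kappa_a$. This vector has norm $1/s_a$, so $\nu(g)\in C_{a,1}$. In both cases, $g\in U$ and $\|g\|\ge1$.

*The new state.* The MLP receives $y=u/\|u\|$. Since $|\langle y,\varphi\rangle|\le4\eta$, the last term of Eq. (8) vanishes. By homogeneity of $L$,

$$z=\mu g+E,\qquad\mu=\frac{\Lambda\rho X_1}{\|u\|}\ge\frac{\Lambda\rho}{4},\qquad E=\Big(1-\frac1{\|u\|}\Big)u .$$

Equation (9) gives $\|E\|\le3\rho$ and $\|P_BE\|\le18\rho^2$. In particular, $\|z\|\ge\Lambda\rho/8$. Using Eqs. (3) and (4),

$$\|\nu(z)-\nu(g)\|\le\frac{24}{\Lambda}\le\frac\eta2,\qquad\|P_B\nu(z)\|\le\frac{144\rho}{\Lambda}\le\frac{\eta\lambda_i}{2}.$$

The vector $\nu(z)$ has norm 1. After a further perturbation of norm at most $\eta\lambda_i/2$, all three conditions of Eq. (5) hold for the claimed pair. This proves (a) and (b).

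*The sentinel.* Part (c) is immediate for a fixed sentinel. For a live one, all four heads return $v_0$, so $A_0=0$. Hence $\|u-\varphi\|\le2\eta$ and $\langle\nu(u),\varphi\rangle\ge\frac34$. Equation (8) gives $z=c\varphi+E'$ with $c\ge\Lambda_0/4$ and $\|E'\|\le H$. By Eq. (4), $\|\nu(z)-\varphi\|\le8H/\Lambda_0=\eta/2$. The final perturbation adds at most $\eta/2$. $\square$

**Window induction.** Let $\pi_i^t$ be the ordered product of the $x_j$ with $\max(1,i-2^t+1)\le j\le i$. Associativity gives $\pi_i^{t+1}=\pi_{i-2^t}^t\circ\pi_i^t$ for $i>2^t$. For $i\le2^t$ we have $\pi_i^{t+1}=\pi_i^t$.

We claim that before iteration $t$, the sentinel is within $\eta$ of $\varphi$ and token $i$ represents $(\pi_i^t,f_i^t)$ for some flag $f_i^t$. The perturbed embeddings satisfy this with $f_i^0=0$. For the inductive step, it suffices to check the side conditions of Lemma 2.

In masked mode, $\chi=0$, and a position without a partner has $Z=2$. The side conditions therefore always hold.

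In unmasked mode, we also prove that $f_i^t=\mathbf 1[i\le2^t]$ for $t\ge1$.

- At $t=0$, all flags are zero. The only position without a partner is $i=1$, where $Z=2$, so Lemma 2 applies everywhere. It sets the flag exactly at $i=1$ and $i=2$, because $Z=i+1$.
- At $t\ge1$, positions $i\le2^t$ have flag 1, so case (b) applies. Positions $i>2^t$ have flag 0 and $Z\ge4$, so case (a) applies. Their new flag is $\mathbf 1[i-2^t\le2^t]=\mathbf 1[i\le2^{t+1}]$.

This proves the claim in both modes.

**Readout.** Let $s=\langle N_f(h),\alpha_0+\alpha_1\rangle$, and give label $c$ the logit $2s_cs-s_c^2=s^2-(s-s_c)^2$. This is affine in $N_f(h)$. If $h$ represents $(a,f)$, then $|s-s_a|\le3\eta$. Label $a$ therefore wins by at least

$$(\delta-3\eta)^2-(3\eta)^2\ge\delta^2/2 .$$

For $2^T\ge n$, the window product $\pi_i^T$ is the full prefix product. This includes the case $n=1$, $T=0$. $\square$

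### B.3 WIDTH LOWER BOUND (THEOREM 2, COROLLARY 1)

We use the following form of Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995). *If $N\ge P$, then $N$ real polynomials of degree at most $D_0\ge1$ in $P$ variables realize at most $(8eD_0N/P)^P$ sign vectors in $\{-,0,+\}^N$.*

**Isolating the last merge.** Consider the inputs $(a,1_M,\dots,1_M,b)$ and the last iteration $t=\lceil\log_2n\rceil-1$, for which $2^t<n$. In masked mode, induction on $t$ shows that $h_i^t$ depends only on the $x_j$ with $i-2^t<j\le i$. Thus $h_n^t$ does not depend on $a$, its partner's state does not depend on $b$, and the sentinel depends on neither. The same holds in unmasked mode for $n=2$.

Attention weights are independent of the input. There are therefore vectors $p_a,p'_b\in\mathbb R^d$ with

$$u_n^t=p_a+p'_b .$$

Let $\vartheta$ collect these $2m$ vectors and the parameters of $N_2$, $F$, $N_{\rm loop}$, $N_f$, and the readout. We include the three constants $\epsilon$. If the model is correct, $\vartheta$ determines the multiplication table. Its length is

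$$P=3md+2dw+7d+w+m+3\le9d(w+m).$$

**Removing the square roots.** Fix $(a,b)$, write $u=p_a+p'_b$, and let $\sigma_1=\sqrt{\operatorname{Var}(u)+\epsilon_2}$. Each hidden preactivation, multiplied by $\sigma_1$, is a polynomial in $(\vartheta,\sigma_1)$. Once the set of active units is fixed, so is $\tilde z=\sigma_1z$. Define

$$\sigma_2=\sqrt{\operatorname{Var}(\tilde z)+\epsilon_{\rm loop}\sigma_1^2},\qquad\hat h=\sigma_2N_{\rm loop}(z),\qquad\sigma_3=\sqrt{\operatorname{Var}(\hat h)+\epsilon_f\sigma_2^2}.$$

All three $\sigma_k$ are positive. The vector $\hat h$ is polynomial in $(\vartheta,\sigma_1,\sigma_2)$. Each output logit, multiplied by $\sigma_3$, is polynomial in $(\vartheta,\sigma_1,\sigma_2,\sigma_3)$. All degrees are bounded by an absolute constant.

Substituting for $\sigma_3^2$ puts such a polynomial in the form $g_0+g_1\sigma_3$, where $g_0$ and $g_1$ do not involve $\sigma_3$. Its sign is determined by the signs of $g_0$, $g_1$, and $g_0^2-g_1^2\sigma_3^2$. These are polynomials in $(\vartheta,\sigma_1,\sigma_2)$. Repeat the step for $\sigma_2$ and then $\sigma_1$. The original sign is determined by the signs of at most 27 polynomials in $\vartheta$, with degrees bounded by an absolute constant $D_0$.

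**Counting realizable tables.** Suppose that $d(w+m)\le m^2/1000$. Then $w\le m^2$ and $P\le9m^2/1000$.

Over all pairs $(a,b)$ there are at most $m^4$ preactivations. Warren's theorem with $N=27m^4$, padding the list if necessary, gives at most $(Cm^4)^P$ joint activation patterns for an absolute constant $C$. For each pattern, the signs of at most $m^4$ logit differences determine all outputs. These signs again have at most $(Cm^4)^P$ possibilities.

For $m\ge C^2$, the number of tables realized at this $(d,w)$ is therefore at most

$$(Cm^4)^{2P}\le m^{9P}\le m^{81m^2/1000}.$$

The count covers all lengths and head numbers at once, since they enter only through $p_a$ and $p'_b$. There are at most $m^4$ admissible pairs $(d,w)$. For large $m$, at most $m^{m^2/10}$ tables are realized in total.

**Counting monoids.** Partition the $m$ elements into an identity, a zero, a set $I$ of size $\lfloor m/2\rfloor$, and a remaining set $O$. Choose any map $I\times I\to O$ as the product on $I$. Let every other product of two non-identity elements be zero.

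Both bracketings of any three non-identity elements give zero, so the operation is associative. For large $m$, this produces

$$\big(m-\lfloor m/2\rfloor-2\big)^{\lfloor m/2\rfloor^2}\ge m^{m^2/5}$$

distinct monoid tables. Dividing the two counts proves Theorem 2. $\square$

**Proof of Corollary 1.** If $d\le m/2000$, then $dm\le m^2/2000$, so Theorem 2 gives $w>m^2/(2000d)\ge m$. This proves the lower bound in part 1. It also shows that $\max(d,w)>m/2000$ for every $d$. The embedding matrix and $W_1$ together have $d(w+m)$ entries, which gives the lower bound in part 3.

For the upper bounds, $d\ge16$ implies $d-12\ge d/4$. Equation (2) then gives $w\le8m^2/d+6m+2d+1$, which proves part 1. Taking $d=\Theta(m)$ gives $w=O(m)$ and $O(d^2+dw+dm)=O(m^2)$ parameters. $\square$

### B.4 FINITE PRECISION (COROLLARY 2)

Put $N=md$ in masked mode and $N=mdn$ in unmasked mode. Consider one exact iteration from states that satisfy the induction hypothesis of §B.2.

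At each position, the computation has a bounded number of stages. These consist of sums with $\operatorname{poly}(N)$ terms, products, ReLUs, divisions, square roots, and exponentials of the logits $0$ and $\ln2$. All weights and intermediate values are at most $\operatorname{poly}(N)$.

Softmax denominators are at least 1. By the proof of Lemma 2, every vector entering a normalization has centered norm at least $\min(\frac12,\Lambda\rho/8)$. All denominators and radicands are thus at least $1/\operatorname{poly}(N)$. Each stage is consequently $\operatorname{poly}(N)$-Lipschitz within distance $1/\operatorname{poly}(N)$ of its exact input.

It follows that, for an absolute constant $c$, errors of size $\tau\le N^{-c}$ in all weights and scalar operations change the new state by at most $N^c\tau$. The same bound holds for the embeddings and the readout. Choose $\tau=1/\operatorname{poly}(N)$ such that

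$$N^c\tau<\min\big(\eta\lambda_n/2,\ \delta^2/4\big).$$

The rounded computation is then a run at perturbation level $\eta/2$, and its readout error is less than half the margin. The estimate restarts from Eq. (5) at every iteration, so $\tau$ does not depend on $T$. Values of polynomial size stored to accuracy $\tau$ need $O(\log N)$ bits.

In masked mode, $\tau$ is also independent of $n$. Since $|\mathrm{GELU}(x)-\mathrm{ReLU}(x)|\le1$, replacing $\mathrm{ReLU}(x)$ by $\tau\,\mathrm{GELU}(x/\tau)$ is an error of the permitted size. The two scale factors are absorbed into the MLP weights.

A LayerNorm constant of at most $\tau$ is likewise a permitted error in the radicand. For a prescribed $\epsilon>0$, multiply the embeddings, the sentinel, the attention output map, $W_2$, and the gain of $N_{\rm loop}$ by a common factor $K$. Every normalization input is then multiplied by $K$, which has the effect of replacing $\epsilon$ by $\epsilon/K^2$. Take $K^2\ge\epsilon/\tau$. $\square$

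### B.5 UNMASKED TOLERANCE (PROPOSITION 1)

The model has finitely many logits, so every attention weight at position $n$ is $O(1/n)$. Its value vectors are bounded because the outputs of $N_1$ are bounded.

Compare the all-identity input with the input that has $x_{n-1}=a\ne1_M$ and the identity elsewhere. By causality, the two runs agree at all positions below $n-1$. They also agree initially at position $n$.

If they agree at position $n$ before iteration $t$, their vectors $u_n^t$ differ only through the values of key $n-1$. This difference has norm at most $C/n$, where $C$ depends only on the model. Perturb the second run to remove it, so that the runs again agree at position $n$ after the iteration.

By induction, both runs give the same last label. The correct labels are $1_M$ and $a$, so one of the two answers is wrong. $\square$
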